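# Clustering of the Optimal Thresholds in Summing Arrays with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suprathreshold stochastic resonance (SSR) arises in an array of $N$ independently noisy threshold devices whose outputs are summed. Numerical work suggests that, when the thresholds are free, those that maximize mutual information merge into a few groups. We prove this for Gaussian noise and any signal whose density is supported on a compact interval and is continuous and positive there. For such a signal, the number of distinct optimal thresholds is bounded independently of $N$. It has exact order $1/\sigma$ when the noise intensity satisfies $\sigma\le1$ and $N$ is sufficiently large in terms of $\sigma$. For these signals, and for a Gaussian signal, only identical thresholds are optimal above a noise intensity that does not depend on $N$. For a Gaussian signal, every large $N$ limit of the optimal threshold distributions is discrete, but it has infinitely many atoms when $\sigma\le0.93$.

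## I. Introduction

A population of identical threshold devices can transmit more information with noise than without it. This effect, suprathreshold stochastic resonance [1], is studied as a model of parallel sensory neurons and of analog-to-digital conversion. McDonnell, Stocks and Abbott [2] found the signal and noise distributions that are optimal for a large array of this kind.

Their analysis takes the thresholds to be equal. Whether SSR is a good way to encode a signal depends on a prior question: how many different thresholds should the array have? Without noise, the answer is $N$.

With noise, McDonnell, Stocks, Pearce and Abbott [3] found a very different answer by numerical optimization, using a Gaussian signal and Gaussian noise. They proposed the following picture.

1. At noise intensity $\sigma>0$, the optimal thresholds take at most $k(\sigma)$ values, and this persists as $N$ grows.
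2. More values appear as $\sigma$ decreases.
3. For large $\sigma$ there is one value, so that the SSR array is optimal.
4. For infinite $N$ the threshold distribution has point singularities, and reduces to a single point above $\sigma\simeq0.91$.

The aim here is to establish which parts of this picture hold, for Gaussian noise. For bounded signals, as defined below, Theorem 1 proves the first statement. Theorem 2 shows that the number of values has order $1/\sigma$ for $\sigma\le1$ and large $N$. Theorem 3 proves the third statement for every $N$, for both bounded and Gaussian signals. For a Gaussian signal, Theorem 4 proves that the limiting distributions are discrete, but disproves the first statement and the value $0.91$.

The rest of this section fixes notation and introduces the functional on which the proofs rest.

### A. Information Theoretic Definitions

Logarithms are natural. We write $I(X,W)$ for mutual information, $H$ for entropy, $h$ for differential entropy, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Given an observation $W$, we let $X'$ be a conditionally independent copy of $X$ given $W$, so that
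$$\mathbb E\operatorname{Var}(X|W)=\tfrac12\|X-X'\|_2^2 .$$
The positive constants $c,C$ may change from line to line, and never depend on $N$.

### B. The Array Model

We scale the noise to have unit variance, and write the signal as
$$X=LS,\qquad L=1/\sigma,$$
where $S$ has a fixed density $f_S$. We call the signal **bounded** if $f_S$ is continuous and strictly positive on $[0,1]$ and zero elsewhere. We call it **Gaussian** if $S$ is standard normal.

Device $i$ has output $y_i=\mathbf 1\{X+\eta_i>\theta_i\}$, where the $\eta_i$ are standard normal and independent of each other and of $X$. The array output is $y=\sum_{i=1}^Ny_i$, and we put $I(\theta)=I(X,y)$.

An array is **optimal** if it maximizes $I(\theta)$ over $[-\infty,\infty]^N$. Such arrays exist by compactness. We write $K(\theta)$ for the number of distinct thresholds.

### C. Describing the Array Using a Single Measure, $\mu$

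Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$v=\Phi(1-\Phi),\qquad J=\varphi^2/v .$$
Thus $J(x-t)$ is the Fisher information of one device with threshold $t$.

For a nonzero finite positive measure $\mu$ on $\mathbb R$, let $A=\varphi*\mu$ and $V=v*\mu$. When $\mu$ is the empirical distribution $\mu_\theta=N^{-1}\sum_i\delta_{\theta_i}$, the slope of $\mathbb E[y|x]$ is $NA(x)$, and the conditional variance is $NV(x)$. Define
$$\mathcal F(\mu)=\mathbb E\Big[\log A(X)-\tfrac12\log V(X)\Big],\qquad
U_\mu(t)=\mathbb E\Big[\frac{\varphi(X-t)}{A(X)}-\frac{v(X-t)}{2V(X)}\Big].$$
The function $U_\mu$ is the first variation of $\mathcal F$, and
$$\mathcal F(c\mu)=\mathcal F(\mu)+\tfrac12\log c,\qquad \int U_\mu\,d\mu=\tfrac12. \tag{1}$$
Both $|\log A|$ and $|\log V|$ are $O(1+x^2)$. Hence $\mathcal F(\mu)$ is finite, and is the limit of $\mathcal F(\mu|_{[-T,T]})$ as $T\to\infty$.

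#### 1. Conditions for a maximum

A **maximizer** is a probability measure that maximizes $\mathcal F$. By Eq. (1), it also maximizes $\mathcal F(\mu)-\mu(\mathbb R)/2$ over finite positive measures. Differentiating along $(1+\epsilon\psi)\mu$, with $\psi$ bounded, gives
$$U_\mu=\tfrac12\quad\text{on }\operatorname{supp}\mu, \tag{2}$$
$$\mathbb E\Big[\Big(\frac{v*(\psi\mu)}{V}\Big)^2(X)\Big]\le2\,\mathbb E\Big[\Big(\frac{\varphi*(\psi\mu)}{A}\Big)^2(X)\Big]. \tag{3}$$

#### 2. Properties of $v$

We have $v'=\varphi(1-2\Phi)$ and $\int\varphi(x)\Phi(x)e^{zx}dx=e^{z^2/2}\Phi(z/\sqrt2)$. These give the Fourier transform
$$\hat v(\omega)=\frac{e^{-\omega^2/2}}{\sqrt\pi}\,r(\omega),\qquad r(\omega)=\int_0^1e^{\omega^2u^2/4}\,du. \tag{4}$$
So $\sqrt\pi\,v$ is a mixture of centered normal densities with variances in $[\frac12,1]$. It follows that $v\le\varphi$, that $J$ is even and strictly decreasing in $|x|$ with $J''(0)<0$, and that
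$$|\varphi(x+i\xi)|=e^{\xi^2/2}\varphi(x),\qquad |v(x+i\xi)|\le e^{\xi^2}v(x). \tag{5}$$
We also use Mills' estimate, $v(x)\sim\varphi(x)/|x|$ as $|x|\to\infty$.

### D. Optimal Thresholds: Literature Review and Outline of This Paper

The functional $\mathcal F$ expresses the familiar connection between mutual information and Fisher information [2,4,5]. Arrays with unequal thresholds are studied further, as pooling networks, in [6,7]. Related splitting into subpopulations is reported for other neural models in [8,9].

Proving discreteness through analyticity goes back to Smith [10], and zeros are counted to bound the size of a support in [11]. Discrete optimizers also occur for the binomial channel [12], in Bayesian design [13], and in one-bit estimation with separately observed outputs [14]. Those are convex optimization problems over a measure. In decentralized detection, boundedly many sensor types suffice for an optimal error exponent [15].

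The present problem differs in two ways. First, $\mathcal F$ is not concave in general, and its failure to be concave is what produces the $1/\sigma$ law. Second, a discrete limiting measure does not make any two thresholds *equal* at finite $N$. To obtain equality, we show that any fixed number of optimal thresholds are zeros of a single entire function, which converges to $U_\mu'$.

Sec. II carries this out. Sec. III treats small and large noise, and Sec. IV treats the Gaussian signal. Three lemmas are proved in the Appendix.

## II. A Bound on the Number of Distinct Thresholds for All $N$

**Theorem 1.** *For every bounded signal and every $\sigma>0$, there is a finite $k(\sigma)$ such that $K(\theta)\le k(\sigma)$ for every $N$ and every optimal array $\theta$.*

### A. Information Carried by a Single Device

Put $\Omega=\sum_i(1+|\theta_i|)^{-1}$.

**Lemma 1.** *Let $W$ be either $y$ or the vector $(y_1,\dots,y_N)$.*

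*(a) $I(X,W)\le\frac12\log(1+L^2\Omega)+C$, where $C$ depends only on upper bounds for $\mathbb ES^2$ and $\mathbb EX^2$.*

*Suppose also that $\mathbb Ee^{32X^2}\le C_0$.*

*(b) If $\Omega\ge\alpha N$, then $\|X-X'\|_8\le CN^{-1/2}$ and $I(X,W)\ge h(S)+\frac12\log(L^2N)-C$, with $C=C(\alpha,C_0)$.*

*(c) The output $y_*$ of a further device with threshold $t$ satisfies $I(X,y_*|W)\le C\|X-X'\|_4^2/(1+|t|)$, with $C=C(C_0)$.*

Compare an array that maximizes $I(X,W)$ with the array $\theta=0$. Parts (a) and (b) show that
$$\Omega\ge\alpha N\quad\text{whenever }L^2N\ge C, \tag{6}$$
where $\alpha$ and $C$ depend only on $f_S$ and $C_0$. Note that $\Omega\ge\alpha N$ forces at least $\alpha N/2$ thresholds into $[-2/\alpha,2/\alpha]$.

The next lemma resolves the mutual information on the scale $1/N$, at which individual devices are visible.

**Lemma 2.** *Fix a bounded signal, $\sigma$ and $T$. Consider arrays $\theta\in[-T,T]^N$ with $N\to\infty$ and $\mu_\theta\to\mu$ weakly.*

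*(a) Uniformly in $i$, deleting device $i$ reduces $I(\theta)$ by $(U_\mu(\theta_i)+o(1))/N$.*

*(b) For each fixed $k\ge2$, there are entire functions $\Psi_N$ that converge to $U_\mu'$ locally uniformly on $\mathbb C$ and satisfy exactly*
$$\Psi_N(\theta_i)=N\frac{\partial I}{\partial\theta_i},\qquad i=1,\dots,k.$$

*(c) $I(\theta)=h(X)+\frac12\log\frac{N}{2\pi e}+\mathcal F(\mu)+o(1)$.*

By compactness, parts (a) and (c) hold uniformly over $[-T,T]^N$ with $\mu_\theta$ in place of $\mu$.

### B. Optimal Thresholds Remain Bounded

Fix a bounded signal and $\sigma$, and let $\theta$ be optimal with $N$ large. Take $T\ge2/\alpha$, with $\alpha$ as in Eq. (6). Suppose that $n$ thresholds lie in $[-T,T]$, and let $y'$ be the sum of their outputs.

We have $n\ge\alpha N/2$, and Lemma 1(b) applies to $y'$ with a constant independent of $T$. Conditional independence and Lemma 1(c) give
$$I(\theta)\le I(X,y')+\sum_{|\theta_i|>T}I(X,y_i|y')\le I(X,y')+\frac{C(N-n)}{NT}.$$

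Fix $T>4C$, and restore the $N-n$ missing devices one at a time. By Eq. (1), there is always a point $t\in[-T,T]$ at which the current function $U$ is at least $\frac12$. By Lemma 2(a), a device placed there adds at least $1/(4N)$ when $N$ is large. This contradicts optimality unless $n=N$.

Thus all optimal thresholds lie in a fixed interval $[-T,T]$ for large $N$. By Lemma 2(c), applied also to arrays approximating any compactly supported distribution, every weak limit of their empirical distributions is a maximizer.

### C. Counting the Thresholds

Take optimal arrays with $N\to\infty$ and $\mu_\theta\to\mu$. The function $U_\mu$ is entire, tends to zero at $\pm\infty$, and has $\mu$-average $\frac12$. It is therefore not constant.

We claim that, for every compact interval $E$ and all large $N$,
$$\#\{\text{distinct thresholds in }E\}\le\#\{\text{zeros of }U'_\mu\text{ in }E,\text{ with multiplicity}\}. \tag{7}$$
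Let $z$ be the right side, which is finite. If Eq. (7) fails infinitely often, relabel the devices so that $\theta_1,\dots,\theta_{z+1}$ are distinct and lie in $E$. Apply Lemma 2(b) with $k=z+2$. Since $\partial I/\partial\theta_i=0$, the function $\Psi_N$ has $z+1$ distinct zeros in $E$. This contradicts Hurwitz's theorem.

If Theorem 1 were false, there would be optimal arrays with $K(\theta)\to\infty$, and hence $N\to\infty$. Passing to a subsequence and taking $E=[-T,T]$ in Eq. (7) gives a contradiction. ∎

## III. Dependence on the Noise Intensity

### A. Small Noise: The $1/\sigma$ Law

**Theorem 2.** *For a bounded signal there are constants $R,C$, depending only on $f_S$, with the following property. If $\sigma\le1$ and $N\ge N_0(\sigma,f_S)$, then in every optimal array:*

*(i) all thresholds lie in $[-R,L+R]$;*

*(ii) every point of $[0,L]$ is within $R$ of a threshold;*

*(iii) every unit interval contains at most $C$ distinct thresholds.*

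*In particular, $c/\sigma\le K(\theta)\le C'/\sigma$, with $c,C'$ depending only on $f_S$.*

The unit of length is the noise standard deviation. So however weak the noise is, a sufficiently large optimal array remains discrete on the scale of the noise. The proof uses compactness, and gives no values for the constants or for $N_0$.

Throughout this subsection, constants depend only on $f_S$. Let $\mu$ be a maximizer, and put $m=L\mu$ and $w(x)=f_S(x/L)$. We now write $A=\varphi*m$ and $V=v*m$. Then $m$ maximizes
$$\int w\,\big(\log A-\tfrac12\log V\big)\,dx-\tfrac12m(\mathbb R) \tag{8}$$
over finite positive measures, and
$$U_\mu(t)=\int w(x)\Big[\frac{\varphi(x-t)}{A(x)}-\frac{v(x-t)}{2V(x)}\Big]dx. \tag{9}$$

#### 1. There are no large clusters or large gaps

Let $B\ge2$ be the least number such that $m(E)\le e^B$ for every unit interval $E$, and $A\ge e^{-B}$ on $[0,L]$. We show that $B\le C$.

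By Eq. (2),
$$\tfrac12m(E)\le\int w\,\frac{\varphi*(m|_E)}{A}\,dx\le C\int\min\{1,e^{2B}\varphi(\operatorname{dist}(x,E))\}\,dx\le C\sqrt B.$$
Hence, if $B$ is large, its minimality implies that $A(t)=e^{-B}$ for some $t\in[0,L]$.

For $x\in[0,L]$, splitting the following integral at $|x-u|=3\sqrt B$ gives
$$\int(1+|x-u|)\varphi(x-u)\,dm(u)\le C\sqrt B\,A(x).$$
The left side bounds $|A'(x)|$. Up to a constant it also bounds $(J*m)(x)$, and $A^2\le V\cdot(J*m)$ by the Cauchy–Schwarz inequality. Therefore
$$|A'|\le C\sqrt B\,A,\qquad A\le C\sqrt B\,V\qquad\text{on }[0,L]. \tag{10}$$

Now compare $m$ with $m+\delta_t$ in Eq. (8). With $a=\varphi(x-t)/A$ and $b=v(x-t)/V\le C\sqrt B\,a$, we obtain
$$\int w\,\big[\log(1+a)-\tfrac12\log(1+b)\big]\,dx\le\tfrac12 .$$
The region $|x-t|>3\sqrt B$ contributes at least $-C$, because $b\le C\sqrt B\,e^B\varphi(x-t)$. Elsewhere in $[0,L]$, the bracket is at least $\frac12\log(1+a)-C\log B$. By Eq. (10), $\log a\ge B/2$ for $x\in[0,L]$ with $|x-t|\le c\sqrt B$.

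Writing $\lambda=\min(L,\sqrt B)\ge1$, we conclude that
$$c\lambda B\le C\lambda\log B+C .$$
So $B\le C$, and
$$m(E)\le C\ \text{ for unit intervals }E,\qquad c\le V\le A\le C\ \text{ on }[0,L]. \tag{11}$$

Two consequences follow, for a suitable constant $R$. First, $U_\mu(t)\le C\int_0^L\varphi(x-t)\,dx<\frac14$ outside $[-R,L+R]$. Second, $m((x-R,x+R))>0$ for each $x\in[0,L]$, since otherwise $A(x)<c$.

#### 2. A uniform bound on the zeros of $U'_\mu$

We claim that $U'_\mu$ has at most $C$ zeros, with multiplicity, in each unit subinterval of $[-R-1,L+R+1]$.

Suppose not. Choose values $L\ge1$, maximizers, and intervals along which the number of zeros tends to infinity. Translate each interval to $[0,1]$. By Eq. (11), along a subsequence the translated measures converge vaguely and the translated weights converge almost everywhere. Call the limits $m$ and $w$ again.

The limit $w$ is supported on an interval $\Gamma$ of length at least one. If $\Gamma=\mathbb R$, then $L\to\infty$ and $w$ is a positive constant, by uniform continuity of $f_S$. The bounds in Eq. (11) persist, with $\Gamma$ in place of $[0,L]$. In particular $m\ne0$.

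By Eq. (5) and dominated convergence, the functions in Eq. (9) converge locally uniformly on $\mathbb C$ to the corresponding function $U$ for $m$ and $w$. It equals $\frac12$ on $\operatorname{supp}m$. Hurwitz's theorem forces $U'\equiv0$, so $U\equiv\frac12$.

If $\Gamma\ne\mathbb R$, then $U$ tends to zero in one direction, which is impossible. So $\Gamma=\mathbb R$. We show next that $m$ must be uniform.

Define $g$ by $\hat g=\sqrt\pi/r$, so that $\varphi=v*g$ by Eq. (4). The function $1/r$ and its first two derivatives have Gaussian decay. Hence $g$ is entire, and is $O((1+|z|)^{-2})$ on each horizontal strip. Thus $g*(1/A)$ is entire and bounded on $\mathbb R$, and
$$U=w\;v*\Big(g*\frac1A-\frac1{2V}\Big).$$

Since $\hat v$ has no real zero, Wiener's Tauberian theorem implies that a bounded continuous function whose convolution with $v$ is constant is itself constant. Therefore $1/V$ extends to an entire function.

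By Eq. (5), $V$ is also entire, with $|V(z)|\le Ce^{|z|^2}$. It has no zeros, so Hadamard's theorem makes $\log V$ a polynomial. This polynomial is bounded on $\mathbb R$, so $V$ is constant. Applying Wiener's theorem to mollifications of $m$ shows that $m$ is a multiple of Lebesgue measure.

However, a uniform distribution of thresholds is unstable. Condition (3) passes to the limit for continuous, compactly supported $\psi$, with $\int w\,dx$ in place of the expectation. For uniform $m$, Plancherel's identity turns it into
$$\int|\hat\psi(\omega)|^2e^{-\omega^2}\big(r(\omega)^2-2\big)\,d\omega\le0 .$$
By density this holds for all real $\psi\in L^2$. That is false, because $r(\omega)\to\infty$ as $|\omega|\to\infty$. The claim follows.

#### 3. Return to finite $N$

Fix $\sigma\le1$. It suffices to verify (i)–(iii) eventually along any sequence of optimal arrays with $N\to\infty$ and $\mu_\theta\to\mu$. By Sec. II B, $\mu$ is a maximizer.

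Moving device $i$ to a point of $\operatorname{supp}\mu$ cannot increase $I$. Lemma 2(a) and Eq. (2) therefore give $U_\mu(\theta_i)\ge\frac12-o(1)$, uniformly in $i$. This proves (i).

Each of the finitely many intervals $(x-R,x+R)$ with integer $x\in[0,L]$ has positive $\mu$-mass, and so eventually contains a threshold. This proves (ii), after increasing $R$ by one.

Finally, Eq. (7) and the bound on zeros, applied to unit intervals with integer endpoints, prove (iii). ∎

### B. Large Noise: Optimality of SSR for Every $N$

**Theorem 3.** *Suppose that $S$ has a bounded density and $\mathbb Ee^{aS^2}<\infty$ for some $a>0$. There is a $\sigma_0$, depending only on $f_S$, such that for $\sigma\ge\sigma_0$ and every $N$, every optimal array has $\theta_1=\dots=\theta_N$.*

It is enough to prove this for arrays that maximize $I(X,(y_1,\dots,y_N))$. That quantity is at least $I(\theta)$, and equals it for identical thresholds, since $y$ is then sufficient.

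Take such an array with $N\ge2$, select any two devices, and let $W$ be the vector of the other outputs. Assume that $L$ is small, with $32L^2\le a$. Constants below are independent of $L$ and $N$.

Put $\tau^2=\mathbb E\operatorname{Var}(X|W)$. If $L^2N$ is large, Eq. (6) and Lemma 1(b) give $\|X-X'\|_8\le CN^{-1/2}$. In all cases $\|X-X'\|_8\le CL$. On the other hand, Lemma 1(a) gives
$$\tau^2\ge\frac{e^{2h(X)-2I(X,W)}}{2\pi e}\ge\frac{cL^2}{1+L^2N}.$$
Hence
$$\|X-X'\|_8\le C\tau. \tag{12}$$

Let $\Lambda(t,u)$ be the information about $X$, conditional on $W$, in two devices with thresholds $t,u$. The selected thresholds maximize $\Lambda$. Let $\Lambda_1(t)$ be the same quantity for one device. Conditional independence gives
$$\Lambda(t,u)\le\Lambda_1(t)+\Lambda_1(u).$$
By Lemma 1(c) and Eq. (12), we can fix $T$ such that $\Lambda_1(t)\le\tau^2J(0)/4$ for $|t|>T$.

Let $P_b(x)$ be the probability of the output pair $b\in\{0,1\}^2$. Use a bar for conditional expectation given $W$, and put $d_b=P_b(X)-\overline{P_b}$. Taylor's formula for $p\log p$ gives
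$$\Lambda(t,u)=\sum_b\mathbb E\int_0^1\frac{(1-s)\,d_b^2}{\overline{P_b}+s\,d_b}\,ds .$$

We estimate each term in the norm of $C^2([-T,T]^2)$. We have $d_b=\mathbb E[P_b(X)-P_b(X')\,|\,X,W]$. The difference inside is $O(|X-X'|)$, and equals
$$(X-X')\big(P_b'(0)+O(|X|+|X'|)\big).$$

The denominator has bounded norm, and equals $P_b(0)+O(|X|+\overline{|X|})$. Since $P_b(x)\ge ce^{-2x^2}$, Jensen's inequality bounds it below by $c\exp(-2X^2-2\overline{X^2})$. Its reciprocal therefore differs from $1/P_b(0)$ by
$$O\Big(\big(|X|+\overline{|X|}\big)\exp\big(6X^2+6\overline{X^2}\big)\Big).$$

By Hölder's inequality, the total error is $O(L\|X-X'\|_8^2)$. Fisher information is additive, so Eq. (12) yields
$$\Lambda(t,u)/\tau^2=\tfrac12\big(J(t)+J(u)\big)+O(L)\quad\text{in }C^2([-T,T]^2). \tag{13}$$
In the same way, $\Lambda_1(t)/\tau^2=\frac12J(t)+O(L)$ on $[-T,T]$.

Outside the square $[-T,T]^2$, we therefore have $\Lambda/\tau^2\le\frac34J(0)+O(L)$. Fix a small square about the origin on which $J''(t)$ and $J''(u)$ are at most $-c$. For small $L$, Eq. (13) shows that every maximum of $\Lambda$ lies in this square, and that $\Lambda$ is strictly concave there. Since $\Lambda(t,u)=\Lambda(u,t)$, its maximum has $t=u$. The pair of devices was arbitrary. ∎

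## IV. Gaussian Signal and Noise

We now turn to the case computed in [3].

**Theorem 4.** *Let the signal be Gaussian, fix $\sigma>0$, and take any optimal arrays with $N\to\infty$.*

*(a) A subsequence of the $\mu_\theta$ converges weakly to a probability measure on $\mathbb R$. Every such limit has finitely many support points in each bounded interval.*

*(b) If $\sigma\le0.93$, every such limit has infinitely many atoms. In particular, $K(\theta)\to\infty$.*

Part (a) concerns the limit only. Unlike Theorem 1, it does not assert that thresholds coincide at finite $N$. The following lemma reduces both parts to statements about $\mathcal F$.

**Lemma 3.** *For a Gaussian signal, every vague limit of $\mu_\theta$ along optimal arrays with $N\to\infty$ has mass one and is a maximizer.*

### A. Point Singularities

Let $\mu$ be a maximizer. For $z\in\mathbb C$, define the random variables
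$$a_z=\frac{\varphi(X-z)}{A(X)},\qquad b_z=\frac{v(X-z)}{V(X)}.$$
They are bounded by $Ce^{C|X|}$, locally uniformly in $z$. So both are entire functions of $z$ with values in complex $L^2$.

In Eq. (3), concentrate $\psi$ near finitely many points $t_j\in\operatorname{supp}\mu$. This gives
$$\Big\|\sum_jc_jb_{t_j}\Big\|_2\le\sqrt2\,\Big\|\sum_jc_ja_{t_j}\Big\|_2$$
for real, and hence for complex, coefficients. There is consequently a bounded linear operator $\mathcal T$ with $\mathcal Ta_t=b_t$ for all $t\in\operatorname{supp}\mu$.

If the support had a finite accumulation point, the identity theorem would give $\mathcal Ta_z=b_z$ for all $z$. But $\|a_{i\xi}\|_2=Ce^{\xi^2/2}$, whereas
$$\Phi(x-i\xi)=\Phi(x)-i\varphi(x)\int_0^\xi e^{u^2/2+ixu}\,du$$
has modulus asymptotic to $\varphi(x)e^{\xi^2/2}/\xi$ as $\xi\to\infty$, uniformly for $x\in[0,1]$. Hence $\|b_{i\xi}\|_2\ge c\,e^{\xi^2}/\xi^2$ for large $\xi$. This contradicts the boundedness of $\mathcal T$, and proves (a).

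### B. Clusters in the Tails

Suppose that $\sigma\le0.93$ and that a maximizer $\mu$ has finite support, with largest point $t_0$. We add a small atom at a distant point $t$. Set
$$\gamma=0.74,\quad\kappa=\sigma^2\gamma,\quad\beta=\frac{\gamma}{1-\gamma},\quad\epsilon=\frac{A(\gamma t)}{\varphi(\gamma t-t)},$$
and write $x=\gamma t+\xi/t$. For fixed $\xi$, Mills' estimate gives, as $t\to\infty$,
$$\frac{f_X(x)}{f_X(\gamma t)}\to e^{-\kappa\xi},\qquad\frac{\epsilon\varphi(x-t)}{A(x)}\to e^\xi,\qquad\frac{\epsilon v(x-t)}{V(x)}\to\beta e^\xi .$$

The first ratio is at most $e^{-\kappa\xi}$ for all $\xi$. Since $V(x)\ge c\,v(x-t_0)$, the third is at most
$$C\,\frac{1+|x-t_0|}{1+|x-t|}\,e^{(1-t_0/t)\xi}\le C(1+|\xi|)\,e^{(1-t_0/t)\xi}.$$
For the last inequality, the fraction is bounded when $|\xi|\le t^2/8$, and is always $O(t)$.

Because $0<\kappa<1$, dominated convergence applies to the change in $\log V$. Fatou's lemma applies to the change in $\log A$. Thus
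$$\liminf_{t\to\infty}\frac{t\,[\mathcal F(\mu+\epsilon\delta_t)-\mathcal F(\mu)]}{f_X(\gamma t)}
\ge\Big(1-\frac{\beta^\kappa}{2}\Big)\int e^{-\kappa\xi}\log(1+e^\xi)\,d\xi .$$
The right side is positive, since $\kappa\log\beta<0.67<\log2$.

Finally, $f_X(\gamma t)\ge ce^{-0.237t^2}$, while $\epsilon=e^{-0.24t^2+O(t)}$. For large $t$ the gain in $\mathcal F$ therefore exceeds $\epsilon/2$. This contradicts the maximality of $\mathcal F(\mu)-\mu(\mathbb R)/2$.

So every limit has infinite support. If $K(\theta)$ were bounded along a subsequence, some limit would have finite support. This proves (b). ∎

### C. A Note on the Previous Large $N$ Estimate

By Theorem 4, identical thresholds are not optimal for large $N$ at any $\sigma\le0.93$. This rules out the value $0.91$ proposed in [3].

That estimate rests on two assumptions. It adds the Fisher informations of the devices, which is valid for the vector of outputs but in general not for their sum. It also allows only two symmetric clusters. The perturbation in Sec. IV B has exponentially small mass and lies far out in the tail, so it need not be visible in computations at moderate $N$.

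## Appendix A: Derivations

### 1. Proof of Lemma 1

Let $D_t(x,x')$ be the relative entropy between the outputs of a device with threshold $t$ at inputs $x$ and $x'$. It is at most the symmetrized relative entropy, which is the difference of the two firing probabilities times the difference of their log-odds. Hence
$$D_t(x,x')\le(x-x')^2\,\max\varphi\cdot\max(\varphi/v),$$
with both maxima over the segment from $x-t$ to $x'-t$.

Let $d$ be the distance of this segment from zero. Then $\max\varphi=\varphi(d)$. Both $\max(\varphi/v)$ and $1+|t|$ are at most $C(1+d+|x|+|x'|)$. Therefore
$$D_t(x,x')\le C\,\frac{(x-x')^2(1+|x|+|x'|)^2}{1+|t|}. \tag{A1}$$

For (a), round $S$ toward zero to a multiple $\tilde S$ of $\epsilon=(1+L^2\Omega)^{-1/2}$. The second moment bound gives $H(\tilde S)\le\log(1/\epsilon)+C$. By Eq. (A1),
$$I(X,W)\le H(\tilde S)+\sum_i\mathbb ED_{\theta_i}(X,L\tilde S)\le\log(1/\epsilon)+C.$$

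For (b), at least $\alpha N/2$ thresholds lie in $[-2/\alpha,2/\alpha]$. So $M(x)=\mathbb E[y|x]/N$ has slope at least $ce^{-x^2}$, and
$$|X-X'|\le Ce^{X^2+X'^2}\big(|M(X)-y/N|+|M(X')-y/N|\big).$$
The pairs $(X,y)$ and $(X',y)$ have the same law. By Hoeffding's inequality, $\|M(X)-y/N\|_{16}\le CN^{-1/2}$. Hölder's inequality gives the first assertion. The second follows from $h(X|W)\le\frac12\log(2\pi e\,\mathbb E\operatorname{Var}(X|W))$.

For (c), convexity gives $I(X,y_*|W)\le\mathbb ED_t(X,X')$. Now apply Eq. (A1) and the Cauchy–Schwarz inequality. ∎

### 2. Proof of Lemma 2

Fix $k\ge1$. Since the asserted limits can be checked along subsequences, we may assume that $\theta_1,\dots,\theta_k$ converge. Put $p_i(x)=\Phi(x-\theta_i)$. These probabilities are bounded away from $0$ and $1$ on $[0,L]$. Let $\Pi(x)$ be the limit of $\sum_{i\le k}p_i(x)$.

Let $\tilde y=\sum_{i>k}y_i$. Write $P(n|x)$ and $Q(n|x)$ for the conditional laws of $y$ and $\tilde y$, and $P(n)$ and $Q(n)$ for their marginals. Put
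$$\ell(n,x)=\log\frac{P(n|x)}{P(n)},\qquad\tilde\ell(n,x)=\log\frac{Q(n|x)}{Q(n)},$$
$$G_j[g]=\mathbb E\big[g(X)\big(\ell(\tilde y+j,X)-\tilde\ell(\tilde y,X)\big)\big],\qquad0\le j\le k.$$
We first prove that, if $g_N\to g$ in complex $C^1[0,L]$, then
$$NG_j[g_N]\to\mathbb E\Big[\frac{(j-\Pi)g'}{A}-\frac{(j-\Pi)^2g}{2V}\Big], \tag{A2}$$
with all functions evaluated at $X$.

#### a. Local limit estimates

Let $Q$ be the law of a sum of independent Bernoulli variables, with mean $\bar n$ and variance $s^2\to\infty$. Its characteristic function has modulus at most $\exp(-2s^2u^2/\pi^2)$ on $[-\pi,\pi]$. Fourier inversion, the central limit theorem and dominated convergence give
$$s^{1+d}\Delta^dQ(n)=\varphi^{(d)}\big((n-\bar n)/s\big)+o(1),\qquad d=0,1,2. \tag{A3}$$
Here $\Delta$ is the forward difference, and the error is uniform in $n$ and in the Bernoulli parameters.

Tilt $Q(\cdot|x)$ by $e^{\pm n/\sqrt N}$. The tilted law is again a Bernoulli sum with variance at least $cN$. Equation (A3) and Hoeffding's bound on the moment generating function then give
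$$Q(n|x)\le CN^{-1/2}\exp\big(-|n-\mathbb E[\tilde y|x]|/\sqrt N\big). \tag{A4}$$

#### b. Likelihood ratios

For $0\le n<N-k$, direct differentiation gives
$$\partial_x\log\frac{Q(n+1|x)}{Q(n|x)}=\sum_{i>k}\frac{\varphi(x-\theta_i)}{v(x-\theta_i)}\,\lambda_i, \tag{A5}$$
where
$$\lambda_i=\Pr(y_i=1\,|\,\tilde y=n+1,x)-\Pr(y_i=1\,|\,\tilde y=n,x).$$
If $Q_i$ is the law of $\tilde y-y_i$ given $x$, then
$$\lambda_i=v(x-\theta_i)\,\frac{Q_i(n)^2-Q_i(n-1)Q_i(n+1)}{Q(n|x)\,Q(n+1|x)}.$$
Bernoulli sums are log-concave, so $\lambda_i\ge0$. Also $\sum_i\lambda_i=1$. Thus Eq. (A5) is bounded uniformly in $n$, $x$ and $N$.

The numerator in $\lambda_i$ equals
$$\Delta Q_i(n-1)\,\Delta Q_i(n)-Q_i(n)\,\Delta^2Q_i(n-1).$$
Suppose that $n-\mathbb E[\tilde y|x]=O(\sqrt N)$. Since $(\varphi')^2-\varphi\varphi''=\varphi^2$, Eq. (A3) gives
$$\lambda_i=(1+o(1))\,\frac{v(x-\theta_i)}{NV(x)},$$
uniformly in $i$. In this range, Eq. (A5) is therefore $A(x)/V(x)+o(1)$, and $Q(n+1|x)/Q(n|x)\to1$.

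Let $q_l(x)=\Pr(y_1+\dots+y_k=l\,|\,x)$. For $0\le n\le N-k$, define
$$a(x)=\log\frac{P(n+j|x)}{Q(n|x)}=\log\sum_{l=0}^kq_l(x)\frac{Q(n+j-l|x)}{Q(n|x)}.$$
Its derivative is a weighted average of the logarithmic derivatives of the nonzero summands. Hence $|a'|\le C$ always. Using $\sum_lq_l'=0$, we also have, uniformly in the range above,
$$a'(x)=(j-\Pi(x))\,A(x)/V(x)+o(1). \tag{A6}$$

#### c. The posterior distribution

Let a subscript $n$ denote conditioning on $\tilde y=n$. Since $\mathbb E_ne^{a}=P(n+j)/Q(n)$, we have $NG_j[g_N]=\mathbb EF_N(\tilde y)$, where
$$F_N(n)=N\,\mathbb E_n\big[g_N\,(a-\mathbb E_na)\big]-N\,\mathbb E_n[g_N]\,\log\mathbb E_ne^{a-\mathbb E_na}.$$
The functions $a$ and $g_N$ are uniformly Lipschitz on $[0,L]$, so $|F_N(n)|\le CN\operatorname{Var}_nX$. By Lemma 1(b), the variables $F_N(\tilde y)$ are bounded in $L^2$.

Let $\hat x(n)\in[0,L]$ be the point at which $\mathbb E[\tilde y|x]$ is closest to $n$. This mean has slope at least $cN$, so $\hat x(\tilde y)-X\to0$ in probability.

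Take any integers $n=n_N$ with $\hat x(n)\to x_0\in(0,L)$. By Eqs. (A3) and (A4), the conditional density of $\zeta=\sqrt N(X-\hat x(n))$ is bounded by $Ce^{-c|\zeta|}$. It converges pointwise to the centered normal density with variance $V(x_0)/A(x_0)^2$.

By Eq. (A6), $\sqrt N(a(X)-a(\hat x))$ converges, as a function of $\zeta$, to $\chi\zeta$, where $\chi=(j-\Pi)A/V$ at $x_0$. Similarly $\sqrt N(g_N(X)-g_N(\hat x))\to g'(x_0)\zeta$. Both are bounded by $C|\zeta|$. Dominated convergence gives
$$F_N(n_N)\to\frac{V}{A^2}\Big(\chi g'-\tfrac12\chi^2g\Big)\Big|_{x_0}.$$

The extended continuous mapping theorem and the $L^2$ bound now prove Eq. (A2).

#### d. Deleting a device

Take $k=1$. Then $I(X,y)-I(X,\tilde y)=G_0[1-p_1]+G_1[p_1]$. By Eq. (A2), $N$ times this is
$$\mathbb E\Big[\frac{p_1'}{A}-\frac{p_1(1-p_1)}{2V}\Big]+o(1)=U_\mu(\theta_1)+o(1).$$
The labeling of the devices was arbitrary, so (a) follows.

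#### e. The interpolating function

Take $k\ge2$, and let $e_l(x)$ be the elementary symmetric polynomials in $p_1(x),\dots,p_k(x)$. Define polynomials $c_j(p,x)$ in $p$ by
$$\sum_{j=0}^{k-1}c_j(p,x)z^j=\sum_{l=0}^{k-1}(z-1)^l\sum_{d=0}^l(-p)^de_{l-d}(x).$$
At $p=p_i(x)$, the right side is $\prod_{l\le k,\,l\ne i}\big(1+p_l(x)(z-1)\big)$. So $c_j(p_i(x),x)$ is the probability that exactly $j$ of the other $k-1$ devices fire. For every complex $p$,
$$\sum_jc_j=1,\qquad\sum_jj\,c_j=e_1-p. \tag{A7}$$

Differentiating the mutual information gives
$$\frac{\partial I}{\partial\theta_i}=-\mathbb E\big[\varphi(X-\theta_i)\big(\ell(y-y_i+1,X)-\ell(y-y_i,X)\big)\big].$$
Put $g_{j,t}(x)=\varphi(x-t)\,c_j(\Phi(x-t),x)$. Then the entire function
$$\Psi_N(t)=-N\sum_{j=0}^{k-1}\big(G_{j+1}[g_{j,t}]-G_j[g_{j,t}]\big)$$
equals $N\,\partial I/\partial\theta_i$ at $t=\theta_i$, for each $i\le k$.

If $t_N\to t$ in $\mathbb C$, then Eqs. (A2) and (A7) give
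$$\Psi_N(t_N)\to-\mathbb E\Big[\frac{\varphi'(X-t)}{A}-\frac{\varphi(X-t)\big(\frac12-\Phi(X-t)\big)}{V}\Big]=U_\mu'(t).$$
The convergence is therefore locally uniform, which proves (b).

#### f. The mutual information

By (b) and compactness, $N\,\partial I/\partial\theta_i=U'_{\mu_\theta}(\theta_i)+o(1)$, uniformly in $i$ and in $\theta\in[-T,T]^N$. Also $N\,\partial\mathcal F(\mu_\theta)/\partial\theta_i=U'_{\mu_\theta}(\theta_i)$. Integrating along the segment from $0$ to $\theta$ gives
$$I(\theta)-I(0)=\mathcal F(\mu_\theta)-\mathcal F(\delta_0)+o(1).$$

At $\theta=0$ the outputs are conditionally iid, and $y$ is sufficient. For a regular one-parameter family, and a prior that is continuous and positive on a compact interval interior to the parameter space, Clarke and Barron [4] prove that
$$I=h(X)+\tfrac12\log\frac N{2\pi e}+\tfrac12\mathbb E\log J(X)+o(1).$$
Since $\mathcal F(\delta_0)=\frac12\mathbb E\log J(X)$, this proves (c). ∎

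### 3. Proof of Lemma 3

Let $Z=\lfloor X\rfloor$ and $c_N=\frac12\log(N/2\pi e)$. Write $I_z$, $h_z$ and $\mathcal F_z$ for the quantities belonging to the law of $X$ given $Z=z$. After translation, this is a bounded signal with $L=1$. We have
$$I(\theta)=I(Z,y)+\sum_z\Pr(Z=z)I_z(\theta),\qquad h(X)=H(Z)+\sum_z\Pr(Z=z)h_z .$$

First take arrays in a fixed $[-T,T]$ whose empirical distributions converge to $\nu$. Then $X$ can be estimated consistently from $y$, and $H(Z)<\infty$, so $I(Z,y)\to H(Z)$. Lemma 2(c) gives $I_z-c_N\to h_z+\mathcal F_z(\nu)$.

On $[z,z+1]$, the slope of $\mathbb E[y|x]/N$ is at least $ce^{-Cz^2}$, and $h_z\ge-C(1+|z|)$. The argument for Lemma 1(b) therefore gives $I_z-c_N\ge-C(1+z^2)$. By Fatou's lemma,
$$\liminf\,\big(\max I-c_N\big)\ge h(X)+\mathcal F(\nu). \tag{A8}$$
By truncation, this holds for every probability measure $\nu$.

Now take optimal arrays with $\mu_\theta\to\mu$ vaguely. Equation (A8) and Lemma 1(a) give $\Omega\ge\alpha N$ for large $N$, so $\mu\ne0$.

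Fix $z$ and a large $T$ with $\mu(\{\pm T\})=0$. By Lemma 1(b) and (c), deleting all devices outside $[-T,T]$ reduces $I_z$ by at most $C_z/T$. Apply Lemma 2(c) and Eq. (1) to the remaining devices, and let $T\to\infty$. This gives
$$\limsup\,(I_z-c_N)\le h_z+\mathcal F_z(\mu).$$

Lemma 1(a) bounds $I_z-c_N$ above, uniformly in $z$. Since $I(Z,y)\le H(Z)$, the reverse Fatou lemma yields
$$\limsup\,\big(I(\theta)-c_N\big)\le h(X)+\mathcal F(\mu).$$
Comparison with Eq. (A8) shows that $\mathcal F(\mu)\ge\mathcal F(\nu)$ for every probability measure $\nu$. Taking $\nu=\mu/\mu(\mathbb R)$ and using Eq. (1) gives $\mu(\mathbb R)=1$. ∎
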